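\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Env}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Interpolated Graph Attention Beats Its Endpoints:\\ The Separation Threshold of One L-CAT Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learnable graph convolutional attention layer (L-CAT) of Javaloy et al.\ interpolates between attention on raw features (GAT) and attention on convolved features (CAT). For a three-class contextual stochastic block model, those authors give separation guarantees at feature signal-to-noise ratio $s=\omega(\sqrt{\log n})$ for GAT and $s=\omega(\sqrt{\log n/\kappa})$ for CAT, where $\kappa$ is the signal-to-noise ratio of the graph. We prove that $s\ge C(\log n/\kappa^3)^{1/4}$ suffices for one single-head L-CAT layer, provided that $\kappa\ge C\log n$ and the average degree is $D=O(n^{2/3})$. For $D\le n^{1/5}$ this is optimal up to a constant, over all score functions and all values of the interpolation parameter. When $\kappa\asymp D$ it remains optimal up to $D=n^{2/3-\eta}$, and on graphs of degree $n^{2/3}\log^{1/3}n$ or more the layer reaches the information-theoretic limit $s=\omega(n^{-1/2})$. The gain comes from an interpolation parameter equal to $D^{-1/2}$. In sparse graphs with $\kappa\asymp D$, we show that neither GAT nor CAT attains it with any score.
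\end{abstract}

\section{Introduction}

A message-passing layer can average its neighbors uniformly, as in a GCN \citep{kipf}, or weight them by a score, as in a GAT \citep{gat}. \citet{lcat} added a third option, CAT, which evaluates the score on convolved features. They analyzed all three on a block model whose classes are not linearly separable, and found that the best choice depends on the data. This led them to L-CAT, which interpolates between the three. Their theorems concern the endpoints of the interpolation, and leave open whether a point in between can solve an instance that no endpoint solves.

In this work, we show that it can, and we determine by how much. Let $s$ be the signal-to-noise ratio of the features and $D$ the average degree. Suppose that the two edge probabilities and their difference have the same order, that $D\le n^{1/5}$, and that the features have dimension at least two. The smallest $s$ at which one layer classifies every node is then as follows.

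\begin{center}
\begin{tabular}{lcc}
\toprule
Layer & Sufficient in \citet{lcat} & Threshold proved here\\
\midrule
GAT & $\omega\big((\log n)^{1/2}\big)$ & $\Theta\big((\log n)^{1/4}D^{-1/4}\big)$\\
CAT & $\omega\big((\log n)^{1/2}D^{-1/2}\big)$ & $\Theta\big((\log n)^{1/2}D^{-1/2}\big)$\\
L-CAT & no separate guarantee & $\Theta\big((\log n)^{1/4}D^{-3/4}\big)$\\
\bottomrule
\end{tabular}
\end{center}

The main contribution is the last row, stated for general edge probabilities and every feature dimension in Theorems~\ref{thm:main} and~\ref{thm:lower}. It lowers the best earlier one-layer guarantee by a factor $(D\log n)^{1/4}$, without adding a layer or a head.

\section{Preliminaries}

Let $N_i$ be the set of neighbors of node $i\in[n]$, let $N_i^*=N_i\cup\{i\}$, and let $X_i\in\R^d$ be its feature vector.

\paragraph{Layers.} An L-CAT \emph{layer} consists of $\lambda\in[0,1]$, a measurable score $\Psi:\R^d\times\R^d\to\R$, a vector $w\in\R^d$ and a bias $b\in\R$. It computes
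\begin{equation}\label{eq:layer}
\bar X_i=\frac{X_i+\lambda\sum_{l\in N_i}X_l}{1+\lambda|N_i|},\qquad
\gamma_{ij}=\frac{e^{\Psi(\bar X_i,\bar X_j)}}{\sum_{l\in N_i^*}e^{\Psi(\bar X_i,\bar X_l)}},\qquad
\hat x_i=\sum_{j\in N_i^*}\gamma_{ij}\,w^\top X_j+b .
\end{equation}
Our $\lambda$ is the parameter $\lambda_2$ of \citet{lcat}, and their $\lambda_1$ is absorbed into $\Psi$. Thus $\lambda=0$ gives GAT, $\lambda=1$ gives CAT, and $\Psi=0$ gives GCN. As in the formal version of their theorem, the readout is affine, and the layer may depend on the parameters of the data model but not on the sample.

\paragraph{Data model.} We use their version of the contextual stochastic block model \citep{csbm}. The labels $\eps_1,\dots,\eps_n$ are independent and uniform on $\{-1,0,1\}$, and $C_k=\{i:\eps_i=k\}$. Given the labels, the features $X_i\sim\Nor(\eps_i\mu,\sigma^2I)$ and the edges are independent. An edge has probability $p$ within a class and $q$ across classes. We keep their assumption
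\[
p,q=\Omega(\log^2n/n)
\]
throughout, and allow both $p>q$ and $p<q$. A layer \emph{separates} the sample if $\hat x_i<0$ holds exactly for the nodes $i\in C_0$. Define
\[
s=\frac{\|\mu\|}{\sigma},\qquad D=\frac{n(p+2q)}3,\qquad \Gamma=\frac{p-q}{p+2q},\qquad \kappa=\Gamma^2D=\frac{n(p-q)^2}{3(p+2q)} .
\]
We write w.h.p.\ for ``with probability $1-o(1)$''. In the theorems, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one.

\section{Previous work}

The analysis of a single layer on this family of models goes back to \citet{bfj21} for convolution and to \citet{retro} for attention. Building on both, \citet[Thm.~1]{lcat} show that GAT separates if $s=\omega(\sqrt{\log n})$. Their corollary states that CAT separates if $s=\omega(\sqrt{\log n/\kappa})$. To our knowledge, these are the best published guarantees for the layers \eqref{eq:layer} on this task.

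Deeper networks have been studied on related tasks. For an XOR model, \citet{bfj23} obtain a gain of $D^{-1/4}$ by placing a convolution after a nonlinearity. For two linearly separable classes, \citet{wbf} show that $k$ corrected convolutions need only $s\gtrsim\sqrt{\log n}\,\max\{(C/\kappa)^{k/2},n^{-1/2}\}$, and \citet{ma} reach $s=\omega(\sqrt{\log n}/n^{1/3})$ with a multi-layer GAT. Those rates can be lower than ours, but they use several rounds of aggregation and do not apply to \eqref{eq:layer}. For unrestricted algorithms, exact recovery is governed by Chernoff-type divergences \citep{dreveton,asadi}.

\subsection{On the reach of existing lower bounds}

\citet{retro} prove that no score distinguishes intra-class from inter-class edges when the features are weak. They also prove that node classification can fail under an idealized attention that does not depend on the features. Neither statement limits a score that deliberately correlates with the messages it weights. Our main construction is such a score, so matching it requires a lower bound of a different kind.

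\section{GAT and CAT: gains and limits}

We begin with the two endpoints. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:ends}
In each of the following cases, some layer with the stated $\lambda$ separates w.h.p.
\begin{enumerate}
\item[(i)] $\lambda=0$ and $s\ge3\sqrt{\log n}$.
\item[(ii)] $\lambda=0$, $d\ge2$, $\kappa\ge C\log n$ and $s\ge C(\log n/\kappa)^{1/4}$.
\item[(iii)] $\lambda=1$, $\kappa\min\{s^2,1\}\ge C\log n$ and $s\ge8\sqrt{\log n/(n\min\{p,q\})}$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) use the mechanism of \citet{lcat}: the score reads the labels and attends to one class. Part (ii) is an attention analogue of the fourth-root gain of \citet{bfj23}. The next theorem holds for every $\Psi$, $w$, $b$ and $d$.

\begin{theorem}\label{thm:endslower}
Let $D\le n^{1/5}$. A layer fails to separate w.h.p.\ in each of the following cases.
\begin{enumerate}
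\item[(i)] $\lambda=0$, $\kappa\ge\log n$ and $s\le c(\log n/\kappa)^{1/4}$.
\item[(ii)] $\lambda\ge1/(c\sqrt{\log n})$ and $s\le c\sqrt{\log n/D}$.
\end{enumerate}
\end{theorem}

Part (ii) covers CAT, and also every fixed $\lambda\in(0,1]$. To get below $\sqrt{\log n/D}$, the parameter $\lambda$ must therefore tend to zero.

\section{L-CAT: a lower threshold between the endpoints}

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge1$ and $\kappa\ge C\log n$. Suppose that either
\begin{enumerate}
\item[(a)] $s\ge C\,(\log n/\kappa^3)^{1/4}$ and $s=\omega(|\Gamma|^{-3/2}n^{-1/2})$, or
\item[(b)] $s=\omega(\kappa^{-1/2})$.
\end{enumerate}
Then some L-CAT layer separates $C_0$ from $C_{-1}\cup C_1$ w.h.p.
\end{theorem}

If $D=O(n^{2/3})$, the second condition in (a) follows from the first. Condition (b) ensures that the earlier requirement $s=\omega(\sqrt{\log n/\kappa})$ is improved for all $p,q$ with $\kappa\ge C\log n$, including dense graphs with small $|\Gamma|$.

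The intuition is as follows. For $\kappa s^2\le1$ we take $\lambda=D^{-1/2}$. The key $\bar X_j$ then has two properties at once. Its signal-to-noise ratio is of order $m=\sqrt\kappa\,s$, as in CAT. Its correlation with the message $X_j$ is of order one, as in GAT. Through this correlation, the weighted message has a mean that is a nonlinear function of $m\eps_j$, and we choose the score to make that function nearly even. The neighborhoods of $C_0$ and of $C_{\pm1}$ then differ on average by about $|\Gamma|m^2$, against noise of order $\sqrt{\log n/D}$. Comparing the two gives the rate in (a).

\begin{theorem}\label{thm:lower}
The following hold for every $d$ and every layer $(\lambda,\Psi,w,b)$.
\begin{enumerate}
\item[(i)] If $D\le n^{1/5}$, $\kappa\ge\log n$ and $s\le c(\log n/\kappa^3)^{1/4}$, the layer fails w.h.p.
\item[(ii)] If $D\le n^{1/5}$, $\kappa\le c\log n$ and $s\le c\sqrt{\log n}$, the layer fails w.h.p.
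\item[(iii)] For each $\eta>0$ there is $c_\eta>0$ such that, if $n^{1/5}\le D\le n^{2/3-\eta}$ and $s\le c_\eta(\log n/D^3)^{1/4}$, the layer fails with probability at least $1/6-o(1)$.
\item[(iv)] If $s=O(n^{-1/2})$, the layer, and indeed any classifier, fails with probability $\Omega(1)$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the hypothesis on $\kappa$ in Theorem~\ref{thm:main} is needed. The corollary of \citet{lcat} needs such a hypothesis too. For $1\ll\kappa\ll\log n$, the value $s=\kappa^{-1/4}\sqrt{\log n}$ meets its stated condition and also falls under (ii).

We say that the \emph{threshold is $\Theta(t)$} if $s\ge K t$ permits separation w.h.p.\ and $s\le t/K$ does not, for some constant $K$. The four theorems combine to give the following.

\begin{corollary}
\begin{enumerate}
\item[(i)] For $D\le n^{1/5}$, the threshold of L-CAT is $\Theta(\sqrt{\log n})$ if $\kappa\le c\log n$, and $\Theta((\log n/\kappa^3)^{1/4})$ if $\kappa\ge C\log n$.
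\item[(ii)] Let $|\Gamma|=\Theta(1)$. For $D\le n^{2/3-\eta}$, the threshold of L-CAT is $\Theta((\log n/D^3)^{1/4})$. For $D\ge n^{2/3}\log^{1/3}n$, L-CAT can separate w.h.p.\ if and only if $s=\omega(n^{-1/2})$, and no classifier does better.
\item[(iii)] If $p\asymp q\asymp|p-q|$, $d\ge2$ and $D\le n^{1/5}$, the three thresholds are those tabulated in the introduction.
\end{enumerate}
\end{corollary}

\section{Conclusions and future work}

An interpolated attention layer can separate data on which GCN, GAT and CAT all fail, and we have found the order of its threshold. The proof suggests parametrizing $\lambda$ on the scale $D^{-1/2}$. Our results concern what a layer can represent, and we do not analyze training. We also leave open the leading constants, the windows $\kappa=\Theta(\log n)$ and $D=n^{2/3+o(1)}$, and optimality when $\Gamma\to0$ and $D>n^{1/5}$.

\appendix
\section{Theoretical results}\label{app}

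Unless stated otherwise, $x_j=\mu^\top X_j/(\sigma\|\mu\|)$, so that $x_j\sim\Nor(s\eps_j,1)$ given the labels. The components of the features orthogonal to $\mu$ are independent of the labels, the graph and the $x_j$. A neighbor of a node with label $a$ has label $k$ with probability
\[
\pi(a,k)=\frac{1-\Gamma}{3}+\Gamma\,\mathbf 1\{a=k\}.
\]
Put $\delta=\sqrt{\log n/D}$. Then $\delta\to0$, and $\delta=|\Gamma|\sqrt{\log n/\kappa}$ when $p\ne q$. We often use $\max\{p,q\}\le3D/n$. Constants in $O(\cdot)$ are absolute, and $n$ is large.

\subsection{Hard instances for one layer}

We use Le Cam's inequality: for densities $P,R$ and any event $E$,
\begin{equation}\label{eq:lecam}
P(E)+R(E^c)\ge\tfrac12\Big(\int\sqrt{PR}\Big)^2 .
\end{equation}
For a positive density $Q$, put $\|f\|_Q^2=\int f^2/Q$ and
\[
\chi_Q(P^+,P^-)=\|P^++P^--2Q\|_Q+\|P^+-Q\|_Q\,\|P^--Q\|_Q .
\]
The next lemma says that a thresholded sum can detect a two-sided perturbation only through its second-order part. The resulting fourth-root rate is the one familiar from symmetric mixtures \citep{chen}.

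\begin{lemma}[Swapping]\label{lem:swap}
Let $S=f_0+\sum_{j=1}^Nf_j(Y_j)$, with $f_0\in\R$ and measurable real functions $f_j$. Let $P^\pm=\bigotimes_jP_j^\pm$ and $R^\pm=\bigotimes_jR_j^\pm$ be four product laws for $Y$. If $\chi_{Q_j}(P_j^+,P_j^-)+\chi_{Q_j}(R_j^+,R_j^-)\le h\le1$ for some densities $Q_j$ and all $j$, then
\[
P^+(S<0)+P^-(S<0)+R^+(S\ge0)+R^-(S\ge0)\ge\tfrac12e^{-2Nh^2}.
\]
\end{lemma}

\begin{proof}
Draw $Y\sim P^+$ and $Y'\sim P^-$ independently, and let $T=S(Y)+S(Y')$. The probability that $T<0$ is at most $P^+(S<0)+P^-(S<0)$. Exchanging $Y_j$ with $Y_j'$ does not change $T$. Hence $T$ has the same law when the pairs $(Y_j,Y_j')$ are independent with densities
\[
\widetilde P_j=\tfrac12(P_j^+\otimes P_j^-+P_j^-\otimes P_j^+).
\]
Define $\widetilde R_j$ likewise. Under $\bigotimes_j\widetilde R_j$, the probability that $T\ge0$ is at most $R^+(S\ge0)+R^-(S\ge0)$.

Drop the index $j$ and write $\Delta^\pm=P^\pm-Q$. Then
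\[
2(\widetilde P-Q\otimes Q)=(\Delta^++\Delta^-)\otimes Q+Q\otimes(\Delta^++\Delta^-)+\Delta^+\otimes\Delta^-+\Delta^-\otimes\Delta^+ .
\]
So $\|\widetilde P^{1/2}-(Q\otimes Q)^{1/2}\|_2\le\|\widetilde P-Q\otimes Q\|_{Q\otimes Q}\le\chi_Q(P^+,P^-)$, and similarly for $\widetilde R$. It follows that $\int(\widetilde P\widetilde R)^{1/2}\ge1-h^2/2\ge e^{-h^2}$. Apply \eqref{eq:lecam} to the two product laws and the event $\{T<0\}$.
\end{proof}

Let $\phi$ be the standard normal density. For a random variable $U$, let $\nu_U(y)=\E\,\phi(y-U)$. Since $\|\phi(\cdot-u)-\phi-uy\phi\|_\phi^2=e^{u^2}-1-u^2\le u^4e^{u^2}$, we have
\begin{equation}\label{eq:mix}
\|\nu_U-\phi-(\E U)\,y\phi\|_\phi\le\E\big[U^2e^{U^2/2}\big],\qquad \|y\phi\|_\phi=1 .
\end{equation}
If $U$ is symmetric and $\E U^2\le1$, then Jensen's inequality gives
\begin{equation}\label{eq:floor}
\nu_U(y)/\phi(y)=\E\big[e^{-U^2/2}\cosh(Uy)\big]\ge\tfrac12 .
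\end{equation}

Let $\mathcal T$ be the following tree of depth two. Its root $o$ has a uniform label. A node of depth $0$ or $1$ with label $a$ has independent $\mathrm{Poisson}(D\pi(a,k))$ numbers of children with label $k$. Features are drawn as in the data model. Equivalently, the shape has $\mathrm{Poisson}(D)$ offspring, independently of $\eps_o$, and labels propagate by $\pi$. We number the children of $o$ as $1,\dots,N$, and let $n_j$ be the number of children of $j$. The shape is \emph{regular} if $N$ and all $n_j$ lie in $[D/2,2D]$, which has probability $1-n^{-\omega(1)}$. The following coupling is standard \citep[cf.][]{mns}.

\begin{lemma}\label{lem:tree}
Let $D\le n^{1/5}$. A layer that misclassifies the root of $\mathcal T$ with probability at least $n^{-1/25}$ fails to separate w.h.p.
\end{lemma}

\begin{proof}
Let $r=\lfloor n^{1/20}\rfloor$. Condition on the labels, which w.h.p.\ satisfy $\big||C_k|-n/3\big|\le\sqrt{n\log n}$. Explore the nodes $1,\dots,r$ and then their neighbors, one at a time, revealing the incident edges not yet examined. Stop if a node has more than $2D$ new neighbors, which w.h.p.\ does not happen. There are at most $3rD$ steps and $7rD^2$ discovered nodes.

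In one step, a new edge to an already discovered node appears with probability $O(rD^3/n)$. The number of new neighbors with a given label is binomial with $n/3+O(\sqrt{n\log n})$ trials. It is within total variation $O(D^2/n+D\sqrt{\log n/n})$ of its Poisson counterpart. The total error is $O(r^2D^4/n+rD^2\sqrt{\log n/n})=o(1)$.

The exploration therefore couples w.h.p.\ with $r$ independent copies of $\mathcal T$. Together with the features, it determines $\hat x_1,\dots,\hat x_r$. Finally, $(1-n^{-1/25})^r\to0$.
\end{proof}

The output $\hat x_o$ has the sign of $\sum_{j\in N_o^*}e^{\Psi(\bar X_o,\bar X_j)}(w^\top X_j+b)$. In the next two proofs we choose an \emph{environment} $\Env$, containing the shape, and variables $Y_1,\dots,Y_N$. Given $\Env$, this sum will have the form in Lemma~\ref{lem:swap}. Given $\Env$ and $\eps_o=a$, the $Y_j$ will be independent with densities $P_j^a$. We verify two conditions:
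\begin{enumerate}
\item[(E1)] the laws of $\Env$ given $\eps_o=\pm1$ are within total variation $1/8$ of its law given $\eps_o=0$;
\item[(E2)] w.h.p.\ the shape is regular and $\chi_{P_j^0}(P_j^{1},P_j^{-1})\le h\le1$ for all $j$.
\end{enumerate}
The three laws of $\Env$ then have a common part of mass at least $1/2$ on which the event in (E2) holds. Lemma~\ref{lem:swap}, with $R_j^\pm=Q_j=P_j^0$, gives
\begin{equation}\label{eq:rooterr}
\Pr[\text{the root is misclassified}]\ge\tfrac1{24}e^{-4Dh^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:endslower}(i)]
Here $s\le c$. Let $\Env$ consist of the shape, $x_o$, and all components orthogonal to $\mu$. Let $Y_j=x_j$. Only $x_o$ in $\Env$ depends on $\eps_o$, so (E1) holds for small $c$. We have $P_j^{\pm1}-P_j^0=\Gamma(\phi(\cdot\mp s)-\phi)$. By \eqref{eq:mix} and \eqref{eq:floor},
\begin{equation}\label{eq:depthone}
\|P_j^{\pm1}-P_j^0\|_{P_j^0}=O(|\Gamma|s),\qquad \|P_j^{1}+P_j^{-1}-2P_j^0\|_{P_j^0}=O(|\Gamma|s^2).
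\end{equation}
So (E2) holds with $h=O(|\Gamma|s^2)$, and $Dh^2=O(\kappa s^4)=O(c^4\log n)$. For small $c$, \eqref{eq:rooterr} and Lemma~\ref{lem:tree} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Put $m=\sqrt\kappa\,s$. Then $s\le m\le c$. Let $\Env$ consist of the shape, $x_o,x_1,\dots,x_N$, and all components orthogonal to $\mu$. Let $Y_j$ be the sum of $x_l$ over the children $l$ of $j$, divided by $\sqrt{n_j}$. The environment fixes $\bar X_o$ and all messages, and makes $\bar X_j$ a function of $Y_j$, whatever the value of $\lambda$.

By \eqref{eq:depthone} and $\KL\le\chi^2$, the divergence of the law of $\Env$ given $\eps_o=\pm1$ from its law given $\eps_o=0$ is $O(s^2+D\Gamma^2s^2)=O(m^2)$. Pinsker's inequality gives (E1).

For (E2), assume that the shape is regular and that $|x_j|\le2\sqrt{\log n}$ for all $j\le N$, which holds w.h.p. Fix $j$ and put $t=sx_j$. Since $\kappa\ge\log n$, we have $|t|\le2m$.

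Given $\eps_j=k$, the variable $Y_j$ has density $\nu_k:=\nu_U$, where $U$ is $s/\sqrt{n_j}$ times a sum of $n_j$ independent labels drawn from $\pi(k,\cdot)$. Its mean is $k\bar u$, where $\bar u=s\Gamma\sqrt{n_j}=O(m)$. By Hoeffding's lemma, $U-\E U$ is sub-Gaussian with parameter $s\le m$. For small $c$, \eqref{eq:mix} therefore gives
\begin{equation}\label{eq:nuk}
\|\nu_k-\phi-k\bar u\,y\phi\|_\phi=O(m^2).
\end{equation}
By Bayes' rule,
\[
P_j^a=\sum_k\psi_a(k)\nu_k,\qquad \psi_a(k)=\frac{\pi(a,k)e^{kt-s^2k^2/2}}{\sum_{k'}\pi(a,k')e^{k't-s^2k'^2/2}} .
\]
As a function of the probability vector $\pi(a,\cdot)$ and of $t\in[-1,1]$, the weight $\psi_a(k)$ has bounded derivatives of orders one and two. Also $\|\pi(\pm1,\cdot)-\pi(0,\cdot)\|_1=2|\Gamma|$. So $\psi_{\pm1}(k)-\psi_0(k)$ and its $t$-derivative are $O(|\Gamma|)$. The quantity $\sum_kk(\psi_1+\psi_{-1}-2\psi_0)(k)$ vanishes at $t=0$ by symmetry, and is therefore $O(|\Gamma|m)$. Each $\psi_a$ sums to one, so \eqref{eq:nuk} yields
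\[
\|P_j^{\pm1}-P_j^0\|_\phi=O(|\Gamma|m),\qquad\|P_j^1+P_j^{-1}-2P_j^0\|_\phi=O(|\Gamma|m^2).
\]
Moreover, $\psi_0(k)\ge\pi(0,k)/2$ for small $c$, and $\sum_k\pi(0,k)\nu_k$ is a symmetric mixture. Hence $P_j^0\ge\phi/4$ by \eqref{eq:floor}, and the same bounds hold in $\|\cdot\|_{P_j^0}$.

Thus (E2) holds with $h=O(|\Gamma|m^2)$, and $Dh^2=O(\kappa^3s^4)=O(c^4\log n)$. Apply \eqref{eq:rooterr} and Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endslower}(ii)]
The case $w=0$ is trivial. In this proof only, let $x_l=w^\top X_l/(\sigma\|w\|)$. Given the labels, it has unit variance and a mean of absolute value at most $s$. Condition on a regular shape of $\mathcal T$, on all labels, and on all components orthogonal to $w$. Put
\[
x=(x_o,x_1,\dots,x_N),\qquad v=(1,\lambda,\dots,\lambda),\qquad y_j=x_j+\lambda x_o+\lambda\sum_{l\text{ child of }j}x_l .
\]
The vector $\gamma$ of attention coefficients at the root is a function of $y$ and $\langle v,x\rangle$. The output is $\hat x_o=\sigma\|w\|\langle\gamma,x\rangle+b$.

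Under the true law $P$, given $x$, the $y_j$ are independent $\Nor(x_j+\lambda x_o+\zeta_j,\lambda^2n_j)$ for some constants $\zeta_j$. Let $Q$ be the law under which $x\sim\Nor(0,I)$ and $y_j\sim\Nor(\zeta_j,\lambda^2n_j)$, all independently. Then
\[
\KL(Q\|P)\le\frac{(N+1)s^2}2+\sum_{j=1}^N\frac{1+\lambda^2}{2\lambda^2n_j}=O(Ds^2+\lambda^{-2})=O(c^2\log n).
\]
The reflection $x\mapsto x'=2\langle v,x\rangle v/\|v\|^2-x$ preserves $Q$ and $\gamma$. Since $\langle\gamma,v\rangle>0$, the sum $\langle\gamma,x\rangle+\langle\gamma,x'\rangle$ has the sign of $\langle v,x\rangle$. Hence each of the events $\{\langle\gamma,x\rangle>0\}$ and $\{\langle\gamma,x\rangle<0\}$ has $Q$-probability at least $1/4$.

Data processing gives $Q(E)\log(1/P(E))\le\KL(Q\|P)+\log2$ for every event $E$. So both events have $P$-probability at least $e^{-O(c^2\log n)}/16$. If $b\ge0$, the first is an error when $\eps_o=0$. If $b<0$, the second is an error when $\eps_o=1$. Apply Lemma~\ref{lem:tree}.
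\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Reveal the labels of the children of the root of $\mathcal T$. Then $x_o$ and the three label counts are sufficient for $\eps_o$. Their laws under $\eps_o=0$ and $\eps_o=1$ have Hellinger affinity
\[
\exp\big(-s^2/8-\tfrac n3(\sqrt p-\sqrt q)^2\big)\ge\exp(-s^2/8-2\kappa).
\]
Apply \eqref{eq:lecam} and Lemma~\ref{lem:tree}.
\end{proof}

For the two remaining parts, generate the labels as $\eps_l=\rho(\ell_l)$. Here the $\ell_l$ are independent and uniform on $\{1,2,3\}$, and $\rho$ is an independent uniform bijection onto $\{-1,0,1\}$. The graph and $\ell$ are jointly independent of $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
Condition on the graph and on $\ell$, whose three classes are nonempty w.h.p. Two bijections with $\rho(1)=0$ and $\rho(1)=1$ give different sets $C_0$. The two laws of the features have affinity at least $e^{-ns^2/2}$. By \eqref{eq:lecam}, any classifier fails with conditional probability at least $e^{-ns^2}/12$.
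\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $r=\lfloor n^{\min\{\eta/2,\,1/20\}}\rfloor$, and call the first $r$ nodes with $\ell_l=1$ \emph{roots}. Let $B$ consist of the roots and their neighbors, and let $B'$ be $B$ without the roots. Call $j\in B'$ \emph{shared} if it is adjacent to more than one root. By Chernoff's and Markov's inequalities, w.h.p.\ all degrees are at most $2D$, no two roots are adjacent, and at most $r^2D^2\log n/n$ nodes are shared. In particular $|B|\le3rD$.

Let $H$ be the submatrix of the adjacency matrix with rows $B'$ and columns $[n]\setminus B$. We claim that w.h.p.
\begin{equation}\label{eq:H}
HH^\top\succeq(D/4)I .
\end{equation}
Condition on $\ell$, with classes of size $(1+o(1))n/3$, and on the edges at the roots, with $|B|\le 3rD$. The entries of $H$ are then independent. Its columns $H_l$ satisfy $\sum_l\E H_lH_l^\top\succeq(1-o(1))DI$, because $p,q=o(1)$ and $|B|=o(n)$.

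Let $L=D/\log^2n$. Since $\E\|H_l\|^2\le9rD^2/n=o(L)$, we have $\Pr[\|H_l\|^2>L]\le2^{-L}$. Replace every column with $\|H_l\|^2>L$ by zero. This can only decrease $HH^\top$, and it changes the expectation by at most $n^22^{-L}=o(1)$ in norm.

The matrix Chernoff bound \citep{tropp} applies to independent positive semidefinite matrices of dimension at most $n$ and norm at most $L$, whose sum has expectation $\succeq MI$. It states that the least eigenvalue of the sum is below $M/2$ with probability at most $ne^{-M/(8L)}$. Taking $M=D/2$ proves \eqref{eq:H}.

Fix a graph and $\ell$ with these properties. The outputs at the roots depend on the features only through the orthogonal components, $x_B$, and $y=Hx_{[n]\setminus B}$. By \eqref{eq:H}, given $\rho$ we may write $y=z+\frac{\sqrt D}{2}Y$. Here $z\sim\Nor(0,HH^\top-\frac D4I)$ and the variables $Y_j\sim\Nor(m_j,1)$ are all independent, and
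\[
m_j=2s\,(H\eps_{[n]\setminus B})_j/\sqrt D,\qquad|m_j|\le4s\sqrt D .
\]
Replacing $\rho$ by $-\rho$ negates every $m_j$.

Change the means of $x_B$ and of the shared $Y_j$ to zero. The KL divergence incurred is
\[
O\big(rDs^2+r^2D^3s^2\log n/n\big)=O\big((rD^{-1/2}+r^2D^{3/2}/n)\log^{3/2}n\big)=o(1),
\]
so it suffices to study the modified law. Let $\Env$ consist of the orthogonal components, $x_B$, $z$ and the shared $Y_j$. It is now independent of $\rho$. Given $\Env$, the output at a root has the sign of a sum as in Lemma~\ref{lem:swap}, indexed by its unshared neighbors. Given also $\rho$, the outputs at different roots are independent.

Fix bijections with $\rho_1(1)=1$ and $\rho_0(1)=0$. For each root, apply Lemma~\ref{lem:swap} with $P^\pm$ the laws under $\pm\rho_1$, with $R^\pm$ the laws under $\pm\rho_0$, and with $Q_j=\phi$. By \eqref{eq:mix} we may take $h=O(Ds^2)=o(1)$. The four conditional error probabilities therefore sum to at least $\frac12e^{-O(D^3s^4)}\ge r^{-1/2}$, if $c_\eta$ is small.

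Summing over the roots, one of the four bijections gives at least $\sqrt r/4$ expected errors. It is drawn with probability $1/6$, and then some root errs with probability at least $1-e^{-\sqrt r/4}$.
\end{proof}

\subsection{Scores for GAT and CAT}

\begin{lemma}\label{lem:sums}
Let $f_j=f(\eps_j,X_j)$ satisfy $\E[e^{|f_j|/K}\mid\eps_j]\le2$. With probability $1-O(1/n)$, for all $i$,
\[
\frac1D\sum_{j\in N_i}f_j=\sum_k\pi(\eps_i,k)\,\E[f_1\mid\eps_1=k]+O(K\delta).
\]
\end{lemma}

\begin{proof}
Given $\eps_i$, the $n-1$ variables $\mathbf 1\{j\in N_i\}f_j$ are i.i.d. Their mean is $\frac Dn\sum_k\pi(\eps_i,k)\E[f_1\mid\eps_1=k]$, and their $t$-th absolute moment is at most $6(D/n)\,t!\,K^t$. By Bernstein's inequality, their sum deviates from its mean by $O(K(\sqrt{D\log n}+\log n))$, except with probability $2n^{-2}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}(i) and (iii)]
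In both cases there is a function of $\bar X_j$ that equals $\eps_j$ for all $j$, w.h.p. In case (i), this is because $\max_j|x_j-s\eps_j|<1.5\sqrt{\log n}\le s/2$ w.h.p. In case (iii), Lemma~\ref{lem:sums} with $f_j=1$ and $f_j=x_j$ shows that the average of $x$ over $N_j^*$ is $\Gamma s\eps_j+O((1+s)\delta)$. The error is below $|\Gamma|s/2$ when $\kappa\min\{s^2,1\}\ge C\log n$.

Let $t_i=-1$ if $\eps_i=0$, and $t_i=1$ otherwise. Using the labels read from its inputs, let the score be $n$ if $\eps_j=t_i$ and $0$ otherwise. Take the message $x_j$ and $b=0$. By Chernoff's inequality, w.h.p.\ all sets $N_i^*\cap C_{t_i}$ have size at least $n\min\{p,q\}/4$. Then $\hat x_i$ is the average of $x$ over this set, up to an error $O(ne^{-n}\max_j|x_j|)=o(s)$.

Given the graph and the labels, that average is Gaussian with mean $st_i$ and variance at most $4/(n\min\{p,q\})\le s^2/(16\log n)$. So w.h.p.\ it is within $s/2$ of $st_i$ for all $i$.
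\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}(ii)]
Let $x_j'\sim\Nor(0,1)$ be a normalized coordinate of $X_j$ orthogonal to $\mu$, and let $\xi=\min\{1,1/s\}$. The quantity $\sum_k\pi(a,k)e^{-\xi^2/2}\cos(\xi sk)$ takes one value for $a=0$ and a common value for $a=\pm1$. Let $t\in[-1,1]$ be their midpoint. Give node $j$ the score $\log g_j$, where
\[
g_j=3+(\cos(\xi x_j)-t)\sin x_j'\ge1 .
\]
Since $\E[x_j'\sin x_j']=e^{-1/2}$, Lemma~\ref{lem:sums} gives w.h.p., for all $i$,
\[
\frac1D\sum_{j\in N_i^*}g_jx_j'=\pm\frac\Gamma2e^{-(1+\xi^2)/2}(1-\cos\xi s)+O(\delta),
\]
with the plus sign exactly on $C_0$. The main term has order $|\Gamma|\min\{s^2,1\}\ge\sqrt C\,\delta$. The message $-\sgn(\Gamma)x_j'$ with $b=0$ therefore separates.
\end{proof}

\subsection{A score for L-CAT}

Let $\beta\in[-1,1]$, and let $z$ be a complex number with $|z|=1$. Our ansatz is
\begin{equation}\label{eq:ansatz}
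\Psi(\bar X_i,\bar X_j)=\log g(u_j),\qquad g(u)=2+\Re(ze^{\im u}),\qquad u_j=(1+\lambda D)\frac{\mu^\top\bar X_j}{\sigma\|\mu\|},
\end{equation}
with $w=-\sgn(\Gamma)\mu/(\sigma\|\mu\|)$ and $b=\sgn(\Gamma)\beta$. Then $\hat x_i$ is a positive multiple of $-\sgn(\Gamma)F_i$, where
\[
F_i=\frac1D\sum_{j\in N_i^*}g(u_j)(x_j-\beta).
\]
The main technical lemma evaluates $F_i$ at every graph density. Put $\theta=s(1+\lambda D\Gamma)$ and
\[
\tau=\lambda q\sum_lx_l,\qquad\tau_k=\lambda D\Big(\frac3n\sum_{l\in C_k}x_l-sk\Big).
\]
These are centered sums of $n$ i.i.d.\ terms. For $s\le1$ they satisfy
\begin{equation}\label{eq:tau}
\E\tau^2+\E\tau_k^2=O(\lambda^2D^2/n).
\end{equation}

\begin{lemma}\label{lem:field}
Suppose that $s\le1$, $\lambda\le D^{-1/2}$, $\lambda D=o(\sqrt n)$ and $|\theta|\le3$. There is a deterministic $\Lambda\in[e^{-3/2},e^{-1/2}]$, not depending on $\beta$ or $z$, such that w.h.p., for all $i$,
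\[
F_i=\sum_k\pi(\eps_i,k)\,\Phi_k(\tau+\Gamma\tau_k)+O(\delta+|\Gamma|s^2),
\]
where
\[
\Phi_k(t)=2(sk-\beta)+\Lambda\Re\big[z(sk-\beta+\im)e^{\im(\theta k+t)}\big].
\]
\end{lemma}

\begin{proof}
Let $p_{kl}=p$ if $\eps_l=k$, and $p_{kl}=q$ otherwise. Define
\[
M_k=\lambda\sum_lp_{kl}x_l,\qquad V_k=\lambda^2\sum_lp_{kl}(1-p_{kl})x_l^2,\qquad V=\E V_0,\qquad\Lambda=e^{-(1+V)/2}.
\]
Since $n(p-q)/3=D\Gamma$, we have
\begin{equation}\label{eq:Mk}
sk+M_k=\theta k+\tau+\Gamma\tau_k .
\end{equation}
Also $0\le V\le\lambda^2D(1+s^2)\le2$, and
\[
|\E V_k-V|=\lambda^2\tfrac n3s^2k^2\,|p(1-p)-q(1-q)|\le|\Gamma|s^2 .
\]
Note that $\delta\ge\sqrt{\log n/n}$. By a Gaussian tail bound, Chebyshev's inequality and \eqref{eq:tau}, the labels and features w.h.p.\ satisfy, for each $k$,
\begin{equation}\label{eq:good}
\begin{gathered}
\max_l|x_l|\le2\sqrt{\log n},\qquad\Big|\sum_lp_{kl}-D\Big|\le D\delta,\qquad\sum_lp_{kl}|x_l|^3=O(D),\\
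|V_k-V|\le\delta+|\Gamma|s^2,\qquad M_k=O(1).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:sums}, w.h.p.\ we also have
\begin{equation}\label{eq:sq}
\sum_{j\in N_i}(1+x_j^2)=O(D)\quad\text{for all }i.
\end{equation}
The term $j=i$ contributes $O(\delta)$ to $F_i$, and we discard it. Fix $i$. Condition on labels and features satisfying \eqref{eq:good}, and on a set $N_i$ satisfying \eqref{eq:sq}. Let $\E'$ denote expectation over the remaining edges.

\emph{Step 1: concentration.} For $j\in N_i$, the variable $Z_j=g(u_j)(x_j-\beta)$ lies in an interval of length $2|x_j-\beta|$. It depends only on the edges at $j$, so each edge affects at most two of the $Z_j$.

The inequality of \citet{finner} states that $\E\prod_jh_j\le\prod_j(\E h_j^2)^{1/2}$ for nonnegative functions $h_j$ of independent variables, if each variable enters at most two of the functions. Together with Hoeffding's lemma, it gives
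\[
\E'\exp\Big(t\sum_{j\in N_i}(Z_j-\E'Z_j)\Big)\le\exp\Big(t^2\sum_{j\in N_i}(x_j-\beta)^2\Big)\qquad(t\in\R).
\]
By \eqref{eq:sq}, $\sum_{j\in N_i}(Z_j-\E'Z_j)=O(D\delta)$, except with probability $2n^{-2}$. This permits a union bound over $i$.

\emph{Step 2: the expected weight.} Let $j\in N_i$ and $k=\eps_j$, and put $v_j=x_j+\lambda\sum_{l\in N_j}x_l$. Then
\[
u_j-v_j=v_j\,\frac{\lambda(D-|N_j|)}{1+\lambda|N_j|}.
\]
By \eqref{eq:good}, $\E'(|N_j|-D)^2=O(D^2\delta^2)$ and $\E'v_j^2=O(1+x_j^2)$. The function $g$ is bounded and $1$-Lipschitz. Apply Cauchy--Schwarz on the event $|N_j|\ge D/2$, whose complement has probability $O(\delta^2)$. This gives
\[
\E'|g(u_j)-g(v_j)|=O(\delta(1+|x_j|)).
\]
Next, by independence of the edges,
\[
\E'e^{\im v_j}=e^{\im x_j+\im\lambda x_i}\prod_{l\ne i,j}\big(1+p_{kl}(e^{\im\lambda x_l}-1)\big).
\]
We have $\lambda|x_l|\le2\delta$. Uniformly in $P\in[0,1]$ and $|t|\le1/2$,
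\[
\log\big(1+P(e^{\im t}-1)\big)=\im Pt-\tfrac12P(1-P)t^2+O(P|t|^3).
\]
The remainders sum to $O(\lambda^3D)=O(\delta)$. Restoring the indices $l=i,j$ and removing $\im\lambda x_i$ changes the exponent by $O(\delta)$. Hence
\[
\E'g(u_j)=2+e^{-V/2}\Re\big[ze^{\im M_k}e^{\im x_j}\big]+O\big((\delta+|\Gamma|s^2)(1+|x_j|)\big).
\]

\emph{Step 3: summing over the neighbors.} By Steps 1 and 2 and \eqref{eq:sq}, w.h.p., for all $i$,
\[
F_i=\frac1D\sum_k\sum_{j\in N_i\cap C_k}\Big(2(x_j-\beta)+e^{-V/2}\Re\big[ze^{\im M_k}(x_j-\beta)e^{\im x_j}\big]\Big)+O(\delta+|\Gamma|s^2).
\]
The factor $e^{\im M_k}$ is random, but it has modulus one and can be taken outside the inner sum. Apply Lemma~\ref{lem:sums}, without the conditioning, to $\mathbf 1\{\eps_j=k\}(x_j-\beta)$ and to the real and imaginary parts of $\mathbf 1\{\eps_j=k\}(x_j-\beta)e^{\im x_j}$. For $x\sim\Nor(sk,1)$,
\[
\E\big[(x-\beta)e^{\im x}\big]=(sk-\beta+\im)\,e^{\im sk-1/2}.
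\]
With \eqref{eq:Mk}, this gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_0>0$ be a small absolute constant. We choose $s_0$ first and $C$ afterwards. By passing to subsequences, we may treat $s>s_0$ and $s\le s_0$ separately. If $s>s_0$, Theorem~\ref{thm:ends}(iii) applies, because $\kappa\min\{s^2,1\}\ge Cs_0^2\log n$ and $\log n/(n\min\{p,q\})\to0$. So assume that $s\le s_0$, and use the ansatz \eqref{eq:ansatz}.

Write $m=\lambda D|\Gamma|s$, so that $\theta=s+\sgn(\Gamma)m$. Define
\[
\Xi=\frac13\sum_k(sk-\beta+\im)e^{\im\theta k}=\frac{(\im-\beta)(1+2\cos\theta)+2\im s\sin\theta}{3}.
\]

\emph{Parameters under (a).} Take $\lambda=\min\{D^{-1/2},1/(D|\Gamma|s)\}$, so that $m=\min\{\sqrt\kappa\,s,1\}$. Then $|\theta|\le1+s_0$, so $1+2\cos\theta\ge1$ and $\Xi\ne0$. Take $z=\overline\Xi/|\Xi|$. The value of $\beta$ is chosen below. The second condition in (a) gives
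\[
\lambda D/\sqrt n=m/(|\Gamma|s\sqrt n)=o(m|\Gamma|^{1/2}).
\]

\emph{Parameters under (b).} For small $s_0$, the equation $1+2\cos\theta+2s\sin\theta=0$ has a root within $O(s)$ of $\sgn(\Gamma)\,2\pi/3$. Choose $\lambda>0$ so that $\theta$ is this root, and take $\beta=0$ and $z=-\im$. Then $\Xi=0$ and $m\in[2,2.2]$. Moreover,
\[
\lambda D/\sqrt n\le\lambda\sqrt D=m/(\sqrt\kappa\,s)=o(1).
\]

In both cases Lemma~\ref{lem:field} applies, and we have the following three facts.
\begin{enumerate}
\item[(F1)] $\delta\le C^{-1/2}|\Gamma|m^2$ and $s\le s_0m^2$. For $m\ge1$ these follow from $\kappa\ge C\log n$ and $s\le s_0$. For $m=\sqrt\kappa\,s$ they follow from $m^2\ge C^2\sqrt{\log n/\kappa}$ and $m^2/s=\kappa s\ge C(\kappa\log n)^{1/4}\to\infty$.
\item[(F2)] W.h.p., $\tau$ and all $\tau_k$ are $o(m)$, and $|\Xi|\tau^2=o(|\Gamma|m^2)$. This follows from \eqref{eq:tau}.
\item[(F3)] $z\Xi=|\Xi|$ and $z(\im-\beta)=\sqrt{1+\beta^2}+O(s)$.
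\end{enumerate}
By (F3),
\begin{align}
\frac13\sum_k\Phi_k(t)&=-2\beta+\Lambda|\Xi|\cos t,\label{eq:even}\\
\Phi_k(t)&=-2\beta+\Lambda\sqrt{1+\beta^2}\cos(\theta k+t)+O(s),\label{eq:Phi}\\
\Phi_k'(t)&=-\Lambda\sqrt{1+\beta^2}\sin(\theta k+t)+O(s).\notag
\end{align}
In particular, $\Phi_k'(t)=O(m)$ for $|t|\le m$. Put $T_a=\sum_k\pi(a,k)\Phi_k(0)$. By (F2) and \eqref{eq:even}, w.h.p.,
\begin{align*}
\sum_k\pi(a,k)\Phi_k(\tau+\Gamma\tau_k)
&=\sum_k\pi(a,k)\Phi_k(\tau)+o(|\Gamma|m^2)\\
&=(1-\Gamma)\big(-2\beta+\Lambda|\Xi|\cos\tau\big)+\Gamma\Phi_a(\tau)+o(|\Gamma|m^2)\\
&=T_a+o(|\Gamma|m^2).
\end{align*}
Lemma~\ref{lem:field} and (F1) now give w.h.p., for all $i$,
\begin{equation}\label{eq:final}
F_i=T_{\eps_i}+O(C^{-1/2}+s_0)\,|\Gamma|m^2 .
\end{equation}

It remains to find the signs of the $T_a$. Under (a), $T_0+T_1$ is a continuous deterministic function of $\beta\in[-1,1]$. Each $T_a$ is a convex combination of the $\Phi_k(0)$, and $\Lambda\sqrt2<1$. By \eqref{eq:Phi}, the sum $T_0+T_1$ is therefore positive at $\beta=-1$ and negative at $\beta=1$. Choose $\beta$ so that $T_0+T_1=0$. Again by \eqref{eq:Phi},
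\[
T_0-T_{\pm1}=\Gamma\big(\Phi_0(0)-\Phi_{\pm1}(0)\big)=\Gamma\big(G+O(s)\big),\qquad G=\Lambda\sqrt{1+\beta^2}\,(1-\cos\theta).
\]
Hence $T_0=\Gamma(G/2+O(s))$ and $T_{\pm1}=\Gamma(-G/2+O(s))$. Since $m/2\le|\theta|\le1+s_0$, the quantity $G$ is at least an absolute constant times $m^2$.

Under (b), the right side of \eqref{eq:even} vanishes, so $T_a=\Gamma\Phi_a(0)$. Thus $T_0=\Gamma(\Lambda+O(s))$ and $T_{\pm1}=\Gamma(-\Lambda/2+O(s))$.

In both cases, for small $s_0$ there is an absolute constant $c_1>0$ with
\[
\sgn(\Gamma)\,T_0\ge c_1|\Gamma|m^2,\qquad\sgn(\Gamma)\,T_{\pm1}\le-c_1|\Gamma|m^2 .
\]
For $s_0$ small and $C$ large, the error in \eqref{eq:final} is below $c_1|\Gamma|m^2/2$. So w.h.p.\ $\hat x_i<0$ for all $i\in C_0$, and $\hat x_i>0$ for all other nodes.
\end{proof}

\paragraph{Remark.} The score \eqref{eq:ansatz} is a smooth function of one scalar. By \eqref{eq:sq}, changing it by at most $\delta$ changes each $F_i$ by $O(\delta)$, and w.h.p.\ all $|u_j|\le n$. It can therefore be replaced by a piecewise linear interpolant on $[-n,n]$. This is a one-hidden-layer LeakyReLU network, the type of score used by \citet{lcat}, although its width grows with $n$.

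\end{document}
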